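# On the rates of convergence for convolutional neural networks with one channel and fixed width

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convolutional neural networks (CNNs) with one-sided filters of size at least three, a single channel, scalar biases and fixed width. The input lies in $[0,1]^d$ and is preceded by $p$ zeros. These networks are universal if and only if $p\ge1$. Our first main result shows that, for $p\ge2$, networks of depth $L$ approximate $\alpha$-Hölder functions at the rate $L^{-\min\{\alpha/d,\,2p\}}$, which is sharp up to logarithmic factors. If $p\ge3$ and $\alpha<2pd$, the exact order is $(L\log L)^{-\alpha/d}$. Our second main result bounds the capacity of these networks without any constraint on the weights. Their pseudo-dimension is $\mathcal O(L\log L)$, and they have at most $L^{p+o(1)}$ linear pieces in the first input variable. As applications, we obtain minimax rates for least squares regression up to logarithmic factors, and the exact minimax rate for classification with the hinge loss.

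## 1. Introduction

The approximation and learning properties of deep fully connected networks are now understood in considerable detail [3, 12, 16, 17, 22, 23]. Convolutional neural networks (CNNs) are more rigid, because all neurons of a channel share one short filter. It is therefore of interest to know which parts of a convolutional architecture are needed for good rates.

Existing constructions make room for intermediate results in two main ways. Zhou [24] uses one channel and lets the width grow with every layer. Rates for this model were derived in [21]. Oono and Suzuki [15] and Yang, Feng and Zhou [20] keep the length of the signal fixed by one-sided padding and use several channels. With six channels and a polynomial constraint on the weights, [20] obtains the rate $L^{-\alpha/d}$ for smoothness $\alpha<(d+3)/2$, and from it nearly optimal learning rates. Universality with few channels is also known for other boundary conditions [7, 10]. Liu, Jiao and Lim [11] prove universality with one channel and width $d+2$. They use full two-sided Toeplitz matrices, whose products give all matrices, together with arbitrary bias vectors.

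In this paper we ask what the networks of [20] can do with *neither* extra channels *nor* growing width. The only room we provide is a fixed number $p$ of zeros in front of the input. All weight matrices are then triangular and commute, so general dense layers cannot be simulated. We find that these networks attain optimal rates up to a smoothness threshold, and that each additional zero raises the threshold by $2d$. Our contributions are the following.

1. We show that one zero is necessary and sufficient for universality. For $p\ge2$, the approximation exponent is $\min\{\alpha/d,2p\}$, and it is attained under a polynomial weight constraint. In particular, one channel of width $d+2$ gives the rate $L^{-\alpha/d}$ for all $\alpha<4d$.
2. We prove that the pseudo-dimension is $\mathcal O(L\log L)$ and that the number of linear pieces in the first variable is $\mathcal O((L\log^2L)^p)$. In these bounds the padding plays the role that depth plays for fully connected networks.
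3. For regression, we obtain the minimax rate up to logarithmic factors, with or without a weight constraint.
4. For classification with the hinge loss and $p\ge3$, we obtain the minimax rate with no logarithmic factor.

Section 2 defines the networks and gives the approximation and capacity bounds. Sections 3 and 4 treat regression and classification, and Section 5 lists open questions. The remaining proofs are in the Supplementary Materials.

### 1.1. Notations

We write $[i:j]=\{i,\dots,j\}$, $[j]=[1:j]$, $a\vee b=\max\{a,b\}$, $a\wedge b=\min\{a,b\}$ and $\sigma(t)=t\vee0$. The vectors $e_i$ form the standard basis, and $\mathbf 1$ is the all-ones vector. For a matrix, $\|\cdot\|$ is the operator norm on $\ell^\infty$. Piecewise linear functions are continuous and have finitely many pieces. The truncation at level $B$ is $\pi_Bf=(f\wedge B)\vee(-B)$. The dimension $d\ge2$ is fixed. Constants in $\lesssim$ and $\asymp$ may depend on fixed parameters such as $d,p,\alpha$, but never on the depth or the sample size.

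## 2. Convolutional neural networks with one channel

Let $p\ge0$ and $D=d+p$. Let $S$ be the shift on $\mathbb R^D$, given by $(Sv)_i=v_{i+1}$ for $i<D$ and $(Sv)_D=0$. A filter $w\in\mathbb R^s$ of size $s\in[D]$ acts through the matrix $T_w=\sum_{k=1}^sw_kS^{k-1}$. We denote by $\mathcal{CNN}_p(s,L)$ the set of functions $f_\theta$ on $[0,1]^d$ of the form

$$
v^{(0)}=(\underbrace{0,\dots,0}_{p},x),\qquad v^{(\ell+1)}=\sigma\big(T_{w^{(\ell)}}v^{(\ell)}+b^{(\ell)}\mathbf 1\big),\qquad f_\theta(x)=\langle w^{(L)},v^{(L)}\rangle .
$$

Here $w^{(\ell)}\in\mathbb R^s$ and $b^{(\ell)}\in\mathbb R$ for $\ell\in[0:L-1]$, and $w^{(L)}\in\mathbb R^D$. This is the network of [20] with one channel, evaluated at the padded input. We call $\|w\|_1+|b|$ the norm of a layer and use the weight constraint of [20],

$$
\kappa(\theta)=\|w^{(L)}\|_1\prod_{\ell=0}^{L-1}\Big(\big(\|w^{(\ell)}\|_1+|b^{(\ell)}|\big)\vee1\Big).
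$$

For $M\in(0,\infty]$, the class $\mathcal{CNN}_p(s,L,M)$ consists of those $f_\theta$ with $\kappa(\theta)\le M$. It increases with $s$, $L$ and $M$, since zero filter entries and identity layers can be added.

### 2.1. Approximation

We begin with the qualitative statement.

**Theorem 2.1.** *If $p=0$, then $\bigcup_L\mathcal{CNN}_p(s,L)$ is not dense in $C([0,1]^d)$. If $p\ge1$ and $s\ge3$, it is dense.*

Write $\alpha=r_0+\beta$ with an integer $r_0\ge0$ and $\beta\in(0,1]$. Let $\mathcal H^\alpha(R)$ consist of the restrictions to $[0,1]^d$ of functions on $\mathbb R^d$ whose derivatives up to order $r_0$ are bounded by $R$, and whose derivatives of order $r_0$ are $\beta$-Hölder with constant $R$. Put

$$
E_p(L,M)=\sup_{h\in\mathcal H^\alpha(1)}\ \inf_{f\in\mathcal{CNN}_p(s,L,M)}\|h-f\|_{L^\infty([0,1]^d)} .
$$

**Theorem 2.2.** *Let $\alpha>0$. For all $p$, $s$, $M$ and $L\ge2$,*

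$$
E_p(L,M)\gtrsim(L\log L)^{-\alpha/d}\vee(L\log^2L)^{-2p}.\tag{2.1}
$$

*If $p\ge2$ and $s\ge3$, there is $\gamma=\gamma(d,p,\alpha)$ such that, for $L\ge2$ and $M\ge L^\gamma$,*

$$
E_p(L,M)\lesssim\begin{cases}
L^{-\alpha/d},&\alpha<2pd,\ p=2,\\
(L\log L)^{-\alpha/d},&\alpha<2pd,\ p\ge3,\\
L^{-2p}(\log L)^{2p+1},&\alpha=2pd,\\
L^{-2p},&\alpha>2pd.
\end{cases}\tag{2.2}
$$

Thus, if $\alpha>2d$ is not a multiple of $2d$, the least padding that gives the rate $L^{-\alpha/d}$ is exactly $\lceil\alpha/(2d)\rceil$. The second lower bound in (2.1) already holds for the target $x_1^2$.

Table 1 compares Theorem 2.2 with the closest earlier results. Architectures that can simulate deep fully connected networks admit faster rates when the weights are unconstrained [12, 23]. By (2.1), this super-convergence does not occur here.

**Table 1.** Approximation by CNNs of depth $L$ without pooling.

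| | Channels | Width | Other features | Target | Rate |
|---|---|---|---|---|---|
| [21] | 1 | linear in $L$ | bias vectors | $\alpha<(d+3)/2$ | $L^{-\alpha/d}$ |
| [11] | 1 | $d+2$ | full two-sided filters, bias vectors | continuous | density only |
| [15] | several | bounded | residual blocks | $\alpha>0$ | $(L/\log L)^{-\alpha/d}$ |
| [20] | 6 | $6d$ | | $\alpha<(d+3)/2$ | $L^{-\alpha/d}$ |
| Here, $p=2$ | 1 | $d+2$ | | $\alpha<4d$ | $L^{-\alpha/d}$ |
| Here, $p\ge3$ | 1 | $d+p$ | | $\alpha<2pd$ | $\asymp(L\log L)^{-\alpha/d}$ |

For the upper bounds we use the padded positions as $p$ registers, each of which contributes one level of composition.

**Definition 2.3.** A piecewise linear function $\psi$ on $[0,\infty)$ is a *zigzag* if every piece after the first has the following property. Let $\xi$ be its left endpoint and $\lambda$ the affine function that equals $\psi$ on it. Then either $\lambda$ is increasing and $\lambda\le\psi$ on $[0,\xi]$, or $\lambda$ is decreasing and $\lambda\ge\psi$ on $[0,\xi]$.

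Fix $k_0\in\mathbb N$. A *formula of level one* is $\psi\circ\tau$, where $\psi$ is a zigzag and $\tau:[0,1]^d\to[0,\infty)$ is a maximum of at most $k_0$ affine functions. A *formula of level $l+1$* is a finite sum $\sum_j\varphi_j\circ F_j$, where each $\varphi_j:\mathbb R\to\mathbb R$ is piecewise linear and each $F_j$ has level $l$. The *size* of a formula is the total number of pieces of all the functions $\varphi$ and $\psi$ in it, counted at each occurrence.

**Lemma 2.4.** *Let $p\ge2$ and $A\ge N\ge2$. Let $F$ be a formula of level $p$ and size at most $N$, in which the coefficients of all affine pieces are bounded by $A$. For every $\epsilon\in(0,1]$ there is $f\in\mathcal{CNN}_p(3,CN,(A/\epsilon)^C)$ with $\|f-F\|_{L^\infty([0,1]^d)}\le\epsilon$, where $C=C(d,p,k_0)$.*

The difficulty in this lemma comes from weight sharing. A filter that lets one register read the input also writes into the registers on its left, and the unwanted terms can be much larger than the useful signal. We cancel these terms exactly, at a constant factor in depth.

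The next lemma shows that each level gains two orders of accuracy. For the square function this is the sawtooth construction of [12, 22]. We need all powers, without spending further levels on multiplication.

**Lemma 2.5.** *Let $k,p\ge2$. For each $m\in\mathbb N$ there is $Q_m:[0,\infty)\to\mathbb R$ with $|Q_m(t)-t^k|\lesssim m^{-2p}$ on $[0,1]$ that is a sum of $\mathcal O(1)$ compositions $\varphi_1\circ\dots\circ\varphi_{p-1}\circ\psi$. Here $\psi$ is a zigzag, and every factor is piecewise linear with $\mathcal O(m)$ pieces and coefficients $\mathcal O(m)$.*

A polarization identity turns these approximate powers into approximate bump functions with exactly compact support. A multiscale expansion of the target then gives (2.2).

### 2.2. Linear pieces and pseudo-dimension

The lower bounds rest on reading the network by positions instead of layers. Given the positions to its right, each position follows a scalar recursion. One step of this recursion can double the number of linear pieces, but the next lemma shows that the doubling cannot be sustained.

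**Lemma 2.6.** *Let $y_0$ be affine on $[0,1]$ and let $y_t=\sigma(w_ty_{t-1}+g_t)$ for $t\in[L]$, where $w_t\in\mathbb R$ and each $g_t$ is piecewise linear with at most $P$ pieces. Then $y_L$ has at most $CPL\log^2(2L)$ pieces, with an absolute constant $C$.*

Recall that the pseudo-dimension of a class $\mathcal F$ is the largest $n$ for which there are points $x^1,\dots,x^n$ and numbers $z_1,\dots,z_n$ such that $(\mathbb 1\{f(x^a)>z_a\})_{a\in[n]}$ takes all $2^n$ values as $f$ ranges over $\mathcal F$.

**Theorem 2.7.** *Let $L\ge2$.*

1. *If $f\in\mathcal{CNN}_p(s,L)$ and $x_2,\dots,x_d$ are fixed, then $x_1\mapsto f(x)$ has $\mathcal O((L\log^2L)^p)$ pieces.*
2. *The pseudo-dimension of $\mathcal{CNN}_p(s,L)$ is $\mathcal O(L\log L)$.*

*Proof.* (1) The entries at positions $i>p+1$ do not depend on $x_1$. At every layer, the entry at position $p+1$ is an affine function of the projection of $x_1$ onto an interval, so it has at most three pieces. Now apply Lemma 2.6 to positions $p,p-1,\dots,1$ in turn. At position $i$, each $g_t$ is a constant plus a combination of fewer than $D$ entries to the right of $i$.

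(2) We adapt the partition argument of [3]. There are $W=(s+1)L+D$ parameters. Fix $n\ge W$ points and thresholds. We use the following form of Warren's theorem [1, Theorem 8.3]: any $m\ge W$ polynomials of degree at most $k$ in $W$ variables have at most $2(2emk/W)^W$ patterns of positivity.

We refine a partition of the parameter space once for each $i=D,\dots,1$. Suppose that on each cell, at each sample point, the entries $v^{(\ell)}_j$ with $j>i$ are polynomials in $\theta$ of degree at most $\ell$. On such a cell,

$$
v_i^{(\ell)}=\sigma\big(w_1^{(\ell-1)}v_i^{(\ell-1)}+g_\ell\big),
$$

where $g_\ell$ is a polynomial of degree at most $\ell$. For $0\le u<\ell$, let $P_{u,\ell}$ be the result of running this recursion without $\sigma$ from layer $u$ to layer $\ell$. The initial value is $0$ if $u\ge1$ and $v_i^{(0)}$ if $u=0$.

The true pre-activation at layer $\ell$ equals $P_{u,\ell}$, where $u$ is the last earlier layer with a nonpositive pre-activation, or $u=0$ if there is none. Hence the signs of at most $nL^2$ polynomials of degree at most $L$ determine all activation states at position $i$. Splitting the cell according to these signs extends the hypothesis to position $i$.

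After $D$ steps, the outputs are polynomials of degree at most $L+1$ on each cell. The number of output patterns is therefore at most $(CnL^3)^{(D+1)W}$. If it equals $2^n$, then $n\lesssim L\log L$. ∎

*Proof of (2.1).* Place disjoint smooth bumps of height $cn^{-\alpha}$ at the centers of $n^d$ equal subcubes. For a small constant $c>0$, every signed sum of these bumps lies in $\mathcal H^\alpha(1)$. If $E_p(L,M)<cn^{-\alpha}$, the centers are shattered, so $n^d\lesssim L\log L$. This gives the first bound.

For the second, take $h(x)=cx_1^2\in\mathcal H^\alpha(1)$. A function with $n$ pieces is affine on an interval of length at least $1/n$. On that interval its distance from $h$ is at least $c/(8n^2)$. Now use Theorem 2.7(1). ∎

Together with (2.2), the same shattering argument shows that the pseudo-dimension has exact order $L\log L$ when $p,s\ge3$. For fully connected networks of sufficiently large fixed width, the order is $L^2$ [3, 23].

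## 3. Regression

Let $(X_i,Y_i)_{i=1}^n$ be independent copies of $(X,Y)\in[0,1]^d\times\mathbb R$. Denote the law of $X$ by $\mu$ and put $h(x)=\mathbb E[Y\mid X=x]$. We consider

$$
\widehat f_n\in\operatorname*{argmin}_{f\in\mathcal{CNN}_p(s,L_n,M_n)}\ \sum_{i=1}^n(f(X_i)-Y_i)^2 .
$$

As in [20], we assume throughout that empirical minimizers exist.

**Theorem 3.1.** *Let $p\ge2$, $s\ge3$ and $0<\alpha<2pd$. Suppose that $h\in\mathcal H^\alpha(R)$ and $\mathbb E\exp(cY^2)<\infty$ for some $c>0$. Let $B_n=c_1\log n$ with $c_1>0$, and let $L_n\asymp(n/\log^an)^{d/(2\alpha+d)}$, where either*

- *$a=3$ and $RL_n^\gamma\le M_n\lesssim\mathrm{Poly}(n)$, or*
- *$a=4$ and $M_n=\infty$.*

*Then*

$$
\mathbb E\|\pi_{B_n}\widehat f_n-h\|_{L^2(\mu)}^2\lesssim\Big(\frac{\log^an}{n}\Big)^{\frac{2\alpha}{2\alpha+d}} .
$$

The minimax rate is $n^{-2\alpha/(2\alpha+d)}$ [19]. With $a=3$ we recover the bound of [20, Theorem 3.1], using one channel and allowing a larger range of smoothness. The weight constraint is essential to the analysis in [20]. Here it can be dropped at the price of one logarithm.

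## 4. Binary classification

Now let $Y\in\{-1,1\}$ and $\eta(x)=\mathbb P(Y=1\mid X=x)$. We assume the Tsybakov noise condition [14] with exponent $q\in[0,\infty)$:

$$
\mathbb P(|2\eta(X)-1|\le t)\le c_qt^q,\qquad t>0.\tag{4.1}
$$

Let $\phi(t)=\sigma(1-t)$ be the hinge loss, and let $\mathcal R_\phi(f)$ be the excess of $\mathbb E\phi(Yf(X))$ over its minimum among measurable functions. It dominates the excess classification risk of $\operatorname{sgn}f$. Let $\widehat f_{\phi,n}$ minimize $\sum_i\phi(Y_if(X_i))$ over $\mathcal F_n=\{\pi_1f:f\in\mathcal{CNN}_p(s,L_n,M_n)\}$.

**Theorem 4.1.** *Let $p,s\ge3$ and $0<\alpha<2pd$. Suppose that (4.1) holds and $\eta\in\mathcal H^\alpha(R)$. If*

$$
L_n\asymp\frac{n^{d/((q+2)\alpha+d)}}{\log n},\qquad n^{\gamma+1}\le M_n\lesssim\mathrm{Poly}(n),
$$

*then*

$$
\mathbb E\,\mathcal R_\phi(\widehat f_{\phi,n})\lesssim n^{-\frac{(q+1)\alpha}{(q+2)\alpha+d}} .
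$$

This matches the minimax lower bound of [2] up to a constant. The corresponding bounds for sparse fully connected networks [8] and for CNNs with six channels [20] contain logarithmic factors. They disappear here because the logarithm gained in (2.2) equals the one in the entropy bound.

## 5. Conclusion

We have determined the approximation exponent of one-channel, fixed-width CNNs with one-sided filters for every padding $p\ge2$. These networks learn at minimax rates for $\alpha<2pd$, while for larger smoothness their approximation rate saturates at $L^{-2p}$.

We have not determined the rate for $p=1$, and our constructions do not cover filters of size two. Logarithmic gaps remain for $p=2$ and for $\alpha\ge2pd$. We have also made no attempt to optimize the exponent $\gamma$.

---

# Supplementary Materials

## S1. Elementary moves and the proof of Theorem 2.1

The first lemma removes the restrictions to short filters and scalar biases. Factoring a filter into quadratic factors, and using biases to keep the ReLU linear, are ideas of Zhou [24].

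**Lemma S1.** *There are $\beta_0\in(0,1/2]$ and $C$, depending only on $D$, with the following property. Let $0<\beta\le\beta_0$ and $\varepsilon\in\{\pm1\}$. Let $T$ be a polynomial in $S$ with $\|T-I\|\le\beta^D$, and let $c\in\mathbb R^D$ satisfy $\|c\|_\infty\le\beta^{D+1}$. On $\{\|u\|_\infty\le\beta\}$, the map $u\mapsto\sigma(\varepsilon Tu+c)$ is a composition of at most $2D+1$ layers with filter size three, scalar bias and norm at most $1+C\beta$.*

*Proof.* Suppose that $V=\sum_{k<D}a_kS^k$ satisfies $\|V-I\|\lesssim\beta^D$. For small $\beta$, each root $z$ of $\sum_ka_kz^{D-1-k}$ satisfies $|z|^{D-1}\lesssim\beta^D(1\vee|z|^{D-2})$, and hence $|z|\lesssim\beta$. We have $V=a_0\prod_z(I-zS)$. Pairing conjugate roots writes $V$ as a product of at most $D-1$ real filters of size three, each within $\mathcal O(\beta)$ of $I$.

The vectors $S^k\mathbf 1$, $0\le k<D$, form a basis. So there is a polynomial $U$ in $S$ with

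$$
\beta(U-I)\mathbf 1=c-2\beta(T-I)\mathbf 1,\qquad\|U-I\|\lesssim\beta^D .
$$

Apply the following maps in order: $u\mapsto\varepsilon u+2\beta\mathbf 1$, the factors of $U^{-1}T$, addition of $\beta\mathbf 1$, the factors of $U$, and subtraction of $3\beta\mathbf 1$. Before the last layer all pre-activations are at least $\beta-\mathcal O(\beta^2)>0$, so only the last ReLU acts. Its argument is

$$
\varepsilon Tu+2\beta(T-I)\mathbf 1+\beta(U-I)\mathbf 1=\varepsilon Tu+c.\qquad∎
$$

Let $T=I+\sum_{k\ge1}t_kS^k$, and write $T^{-1}=I+\sum_{k\ge1}r_kS^k$. For $i\in[D]$, $b\in\mathbb R$ and $\varepsilon\in\{\pm1\}$, the *move* $(i,T,b,\varepsilon)$ is the map

$$
v\mapsto v+\Delta\,T^{-1}e_i,\qquad\Delta=\varepsilon\,\sigma\big(\varepsilon(b-(Tv)_i)\big).
$$

Its *threshold* is $\lambda=b-\sum_{k=1}^{D-i}t_kv_{i+k}$. The move acts as follows.

- It leaves the entries to the right of $i$ unchanged.
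- It replaces $v_i$ by $v_i\vee\lambda$ if $\varepsilon=1$, and by $v_i\wedge\lambda$ if $\varepsilon=-1$. The increment of $v_i$ is $\Delta$.
- As a *side effect*, it adds $r_k\Delta$ to $v_{i-k}$ for $k\in[i-1]$.

Applying the move with both signs in succession is called a *reset*. A reset replaces $v_i$ by $\lambda$ and adds $r_k(\lambda-v_i)$ to $v_{i-k}$. If $T=I$, there are no side effects.

**Lemma S2.** *Let $p\ge1$. There are $c_*,C>0$, depending only on $D$, with the following property. Suppose that $K\ge1$ moves with $\|T-I\|\le c_*K^{-D}$ and $|b|\le1$ take $(0,\dots,0,x)$ to a vector with first entry $g(x)$, for every $x\in[0,1]^d$. Then $g\in\mathcal{CNN}_p(3,CK,CK^{D+1})$.*

*Proof.* Append a reset of position $2$ to zero with $T=I$, followed by the move $(3,I,0,1)$. Denote the moves by $(i_k,T_k,b_k,\varepsilon_k)$ and the successive states by $v^k$. A move multiplies $\|v\|_\infty\vee2$ by at most $1+4\|T-I\|$. So, for small $c_*$, all states satisfy $\|v^k\|_\infty\le3$, and their images under any $T_j$ have norm at most $4$.

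Let $c^k$ have entry $-\varepsilon_kb_k$ at position $i_k$ and entry $4$ elsewhere. Since $T_kv^k=T_kv^{k-1}+\Delta e_{i_k}$,

$$
\sigma(\varepsilon_kT_kv^{k-1}+c^k)=\varepsilon_kT_kv^k+c^k .
$$

Put $\beta=\beta_0/K$, $\zeta=\beta^{D+1}/12$ and $u^k=\zeta(\varepsilon_kT_kv^k+c^k)$, where $\varepsilon_0=1$, $T_0=I$ and $c^0=0$. One layer produces $u^0=\zeta v^0$. With $\varepsilon'=\varepsilon_k\varepsilon_{k-1}$ and $T'=T_kT_{k-1}^{-1}$, we have

$$
u^k=\sigma\big(\varepsilon'T'u^{k-1}+\zeta(c^k-\varepsilon'T'c^{k-1})\big).
$$

For small $c_*$, Lemma S1 applies to each of these maps. The final vector satisfies $u_1=\zeta(g(x)+4)$ and $u_2=4\zeta$, so the output weight $(e_1-e_2)/\zeta$ gives $g$. Finally,

$$
\kappa(\theta)\le2\zeta^{-1}(1+C\beta)^{(2D+1)(K+3)}\lesssim K^{D+1}.\qquad∎
$$

Moves at positions $i\le p$ preserve $x$. At such a position, any affine function $a(x)=a_0+\sum_ja_jx_j$ can serve as the threshold, by choosing

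$$
T=I-\sum_{j=1}^da_jS^{p-i+j},\qquad b=a_0.\tag{S1}
$$

*Proof of Theorem 2.1.* If $p=0$, only the first entry depends on $x_1$. It is monotone in $x_1$ when the other variables are fixed. Every network therefore has distance at least $1/4$ from $|x_1-1/2|$.

Let $p\ge1$. A max–min string is a function obtained from an affine function by repeatedly taking the maximum or minimum with a further affine function. Hanin and Sellke [5] proved that these strings are dense in $C([0,1]^d)$. If $g$ is a string and $\delta>0$, then $\delta g$ is computed at position $1$ by a reset and further moves of the form (S1). For small $\delta$, Lemma S2 applies. Dividing the output weight by $\delta$ gives $g$. ∎

## S2. Proof of Lemma 2.4

Let $\delta\in(0,1]$, to be chosen at the end. In this section, $O(\delta^j)$ denotes a quantity bounded by $A^C\delta^j$, uniformly in $x$, with $C=C(d,p,k_0)$. This notation is stable under sums of $\lesssim N$ terms, and the inductions below have bounded depth. Since $T^{-1}=\sum_{k<D}(I-T)^k$, we have $T-I=O(\delta)$ if and only if $T^{-1}-I=O(\delta)$. All moves below satisfy $T-I=O(\delta)$ and $b=O(\delta)$.

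For $i\in[p]$, an *$i$-program for $g$* is a sequence of moves at positions in $[i:p]$ with the following effect on any state that ends in $x$ and has $v_i=\dots=v_p=0$:

- it ends with $v_i=g(x)$ and $v_{i+1}=\dots=v_p=0$;
- it adds to each $v_j$, $j<i$, an affine function of $x$ that is $O(\delta)$.

Put $\mu_i=\delta^{2(p-i)+1}$. We prove the following by downward induction on $i$.

**Claim.** *Each subformula $G$ of level $p+1-i$ has an $i$-program for a function $\mu_i(G+O(\delta))$, of length $\lesssim\operatorname{size}(G)$.*

**Step 1: prescribed side effects.** Let $g=\ell_1\vee\dots\vee\ell_m$, where $m\le2k_0^2$ and the $\ell_j=O(1)$ are affine. Let $c\in\mathbb R^{p-1}$ be $O(\delta)$. We construct a bounded number of moves at position $p$ that start and end with $v_p=0$ and add $\delta c_kg$ to $v_{p-k}$ for every $k$, up to affine functions that are $O(\delta)$.

We use induction on $m$. The case $m=1$ needs no moves. Put $g_j=\ell_1\vee\dots\vee\ell_j$. Using (S1), reset $v_p$ to $\delta\ell_1$, and then take maxima with $\delta\ell_2,\dots,\delta\ell_m$. Now $v_p=\delta g$. The accumulated side effect has the form $\delta\sum_{j\le m}c^{(j)}g_j$, with constant vectors $c^{(j)}=O(\delta)$.

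Next perform a reset with $b=0$ and

$$
T^{-1}=I+\sum_{k<p}r_kS^k,\qquad r=c^{(m)}-c .
$$

Its threshold $\lambda=O(\delta)$ is linear in $x$, and its side effect is $r(\lambda-\delta g)$. The coefficient of $\delta g$ has now become $c$. Reset $v_p$ to zero with $T=I$, and remove the terms $\delta c^{(j)}g_j$ with $j<m$ by the induction hypothesis.

**Step 2: the case $i=p$.** Let $G=\psi\circ\tau$, where $\tau=\ell_1\vee\dots\vee\ell_k$, and put $\tau_m=\ell_1\vee\dots\vee\ell_m$. Let $\lambda_1,\dots,\lambda_n$ be the affine pieces of $\psi$, and let $\xi_j$ be the knot between $\lambda_j$ and $\lambda_{j+1}$. Let $\psi_j$ equal $\psi$ up to $\xi_j$ and $\lambda_j$ afterwards, with $\psi_n=\psi$.

The function $\lambda_1\circ\tau$ is a maximum or minimum of $k$ affine functions. We load $\delta\psi_1(\tau)$ into $v_p$ using (S1).

Suppose now that $v_p=\delta\psi_{j-1}(\tau)$ and that $\lambda_j$ is increasing. Take maxima with $\delta\lambda_j\circ\ell_1,\dots,\delta\lambda_j\circ\ell_k$. After $m$ of these moves,

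$$
v_p/\delta=\psi_{j-1}(\tau)\vee\lambda_j(\tau_m)=\psi_{j-1}(\tau)+\sigma\big(\lambda_j(\tau_m)-\lambda_{j-1}(\tau)\big).\tag{S2}
$$

The second equality is clear where $\tau\ge\xi_{j-1}$. Where $\tau\le\xi_{j-1}$, the zigzag property gives

$$
\lambda_j(\tau_m)\le\lambda_j(\tau)\le\psi(\tau)\wedge\lambda_{j-1}(\tau).
$$

Here we used that $\lambda_j-\lambda_{j-1}$ vanishes at $\xi_{j-1}$ and is nonpositive just to its left. So both expressions equal $\psi(\tau)$ there. For $m=k$, (S2) equals $\psi_j(\tau)$. If $\lambda_j$ is decreasing, we take minima and apply the same computation to $-\psi$. In this way $\lesssim n$ moves produce $v_p=\delta G$.

The argument of $\sigma$ in (S2) has the form $g-g'$, where $g$ and $g'$ are maxima of at most $k^2$ affine functions, and $\sigma(g-g')=(g\vee g')-g'$. Hence the increment $\Delta$ of each move is $\delta$ times a signed sum of at most four maxima of at most $2k^2$ affine functions.

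By Step 1, the side effect $r\Delta$ of each move can be cancelled, up to affine functions, by a bounded number of moves. We place all these corrections *before* the loading of $G$, when $v_p$ is still zero. This is allowed because side effects are additive and do not depend on $v_1,\dots,v_{p-1}$. The result is a $p$-program for $\delta G=\mu_pG$.

**Step 3: the case $i<p$.** Let $G=\sum_j\varphi_j\circ G_j$. We treat the terms one after another.

Run the $(i+1)$-program of $G_j$. Then $v_{i+1}=\mu_{i+1}y$, where $y=G_j+O(\delta)$ lies in an interval $[-R,R]$ with $R=O(1)$. Let $-R=b_0<\dots<b_n=R$ consist of the endpoints and the knots of $\varphi_j$ between them. Let $a_m$ be the slope of $\varphi_j$ on $[b_{m-1},b_m]$. For $m=1,\dots,n$, apply the move

$$
\big(i+1,\ (I-\delta^2a_mS)^{-1},\ \mu_{i+1}b_m,\ 1\big).
$$

Since $v_{i+2}=\dots=v_p=0$, its threshold is

$$
\mu_{i+1}b_m+O(\delta^{2(p-i)})=\mu_{i+1}(b_m+O(\delta)).
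$$

So after this move $v_{i+1}=\mu_{i+1}(y\vee b_m+O(\delta))$. Its only side effect is to add $-\delta^2a_m\Delta$ to $v_i$. Together the $n$ moves add

$$
-\mu_i\sum_{m=1}^na_m\big((y\vee b_m)-(y\vee b_{m-1})\big)+\mu_iO(\delta)=\mu_i\big(\varphi_j(G_j)-\varphi_j(R)+O(\delta)\big)
$$

to $v_i$. We then reset $v_{i+1}$ to zero with $T=I$.

After all terms have been treated, $v_i$ has increased by $\mu_i(G+O(\delta))+a(x)$, where $a=O(\delta)$ is affine. The function $a$ does not depend on the initial value of $v_i$, because all moves so far act at positions larger than $i$. We therefore begin the whole sequence with a reset of $v_i$ from $0$ to $-a(x)$, using (S1). The side effects of this reset are affine and $O(\delta)$. This proves the Claim.

**Conclusion.** Take $i=1$ and $\delta=\epsilon A^{-C'}$ with $C'$ large. We obtain $K\lesssim N$ moves that satisfy the hypotheses of Lemma S2 and compute $\mu_1f$, where $\|f-F\|_{L^\infty}\le\epsilon$. Dividing the output weight by $\mu_1=\delta^{2p-1}$ gives $\kappa(\theta)\le(A/\epsilon)^C$. ∎

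## S3. Proof of Lemma 2.5

Call the cell $[j/m,(j+1)/m]\subseteq[0,1]$ even or odd according to $j$. Let $u(t)=\operatorname{dist}(mt,2\mathbb Z)$. Let $z_0(t)$ equal $\operatorname{dist}(mt,\mathbb Z)$ on even cells and $0$ on odd cells, and define $z_1$ in the opposite way. For $a\in(0,1/4)^3$ put

$$
\psi_a=\tfrac12(u+a_1t-a_2z_0+a_3z_1),
$$

and extend its first and last pieces linearly. This function has $2m$ pieces and maps $[0,1]$ into itself.

We check that $\psi_a$ is a zigzag. The function $g=u-a_2z_0+a_3z_1$ rises convexly from $0$ to $1$ on even cells and falls concavely from $1$ to $0$ on odd cells. The line of a rising piece lies below $g$ on its own cell. It is therefore at most $0$ at the left endpoint of that cell, and so it lies below $g$ further to the left. In the same way, the line of a falling piece lies above $g$ to its left. All slopes of $g$ have modulus at least $3/4$, so adding $a_1t$ preserves both their signs and these inequalities.

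Let $Q$ be a polynomial of degree at most $k$, and let $\|Q\|$ be the largest modulus of its coefficients. Let $\mathcal IQ$ be its piecewise linear interpolant at the points $j/m$. On the cell starting at $j/m$, with $\vartheta=mt-j$,

$$
Q(t)-\mathcal IQ(t)=-m^{-2}\vartheta(1-\vartheta)\Gamma(t,\vartheta),\qquad\Gamma(t,\vartheta)=Q\Big[t-\frac\vartheta m,\ t+\frac{1-\vartheta}m,\ t\Big].
$$

The divided difference $\Gamma$ is a polynomial of degree at most $k-2$, with coefficients $\lesssim\|Q\|$ uniformly in $m$. We have $\vartheta=u$ on even cells and $\vartheta=1-u$ on odd cells. Hence, on all of $[0,1]$,

$$
Q-\mathcal IQ=-m^{-2}\big\{z_0(1-z_0)\Gamma(t,u)+z_1(1-z_1)\Gamma(t,1-u)\big\}.
$$

Regard $u,t,z_0,z_1$ as indeterminates. The powers $(u+a_1t-a_2z_0+a_3z_1)^l$ with $0\le l\le k$ and $a\in(0,1/4)^3$ span all polynomials of degree at most $k$, as one sees by differentiating in $a$. So a finite set $\mathcal A$ of parameters, depending only on $k$, suffices. We obtain

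$$
Q=\mathcal IQ+m^{-2}\sum_{a\in\mathcal A}Q^a\circ\psi_a\quad\text{on }[0,1],\qquad\deg Q^a\le k,\quad\|Q^a\|\lesssim\|Q\|.
$$

Starting from $Q(t)=t^k$, apply this identity $p$ times and discard the remainder, which is $\mathcal O(m^{-2p})$. Each remaining term is a multiple of an interpolant composed with at most $p-1$ of the zigzags $\psi_a$. Extend the interpolants linearly. Complete the shorter terms by identity maps on the inside, noting that the identity is a zigzag. The sum is the required $Q_m$. ∎

## S4. Proof of the upper bounds in Theorem 2.2

Let $h\in\mathcal H^\alpha(1)$ and let $N$ be large. We construct a formula of level $p$, with size $\lesssim N$ and coefficients at most $N^C$, whose error satisfies (2.2) with $N$ in place of $L$. Lemma 2.4 with $\epsilon=N^{-2p}$ and $N\asymp L$ then proves the theorem. For bounded $L$, the zero function suffices. The distribution of the budget over dyadic scales is in the spirit of [17].

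**Multiscale expansion.** Let $r=\lceil\alpha\rceil+1$. Let $\Pi_j$ be the continuous tensor-product Lagrange interpolation of degree $r$, with equispaced nodes, on the dyadic cubes of side $2^{-j}$. Taylor's theorem gives $\|h-\Pi_jh\|_{L^\infty}\lesssim2^{-j\alpha}$. With $\Pi_{-1}=0$, the differences $h_j=\Pi_jh-\Pi_{j-1}h$ satisfy $\|h_j\|_{L^\infty}\lesssim2^{-j\alpha}$.

Put $B_0(t)=\sigma(t+1)\sigma(1-t)$ and $B_l(t)=\sigma(t)^l\sigma(1-t)$ for $l\in[r-1]$. Their integer translates span the continuous piecewise polynomials of degree $r$ with integer knots. On each unit interval, the nonzero translates form a fixed basis of the polynomials of degree at most $r$. Writing $B_{\mathbf l}(y)=\prod_aB_{l_a}(y_a)$, we therefore have

$$
h_j(x)=\sum_{\mathbf l\in[0:r-1]^d}\ \sum_{\nu\in[0:2^j]^d}c_{j,\mathbf l,\nu}\,B_{\mathbf l}(2^jx-\nu),\qquad|c_{j,\mathbf l,\nu}|\lesssim2^{-j\alpha}.\tag{S3}
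$$

**One bump.** Fix $B=B_{\mathbf l}$. It is a product of $k\le rd$ factors, each the ReLU of an affine function of one coordinate. Divide each factor by $2k$ and call the results $u_1,\dots,u_k$. They are simultaneously positive exactly on an open box $\Omega\subseteq(-1,1)^d$, and $\sum_iu_i\le1$ on $\Omega$. With $u_I=\sum_{i\in I}u_i$, polarization gives

$$
B=\frac{(2k)^k}{k!}\sum_{I\subseteq[k]}(-1)^{k-|I|}u_I^k.\tag{S4}
$$

Replace $u_I^k$ by $Q_m(u_I)$ from Lemma 2.5. On $\Omega$, this changes the sum by $\mathcal O(m^{-2p})$. Outside $\Omega$ some $u_i$ vanishes, so the terms cancel in pairs and the new sum is exactly zero.

Each $u_I$ is a nonnegative maximum of at most $k_0=2^{rd}$ affine functions. Thus the new sum is a formula of level $p$ and size $\lesssim m$. The supports in (S3) have bounded overlap. Hence, for every $m\in\mathbb N$, we can approximate $h_j$ by a formula of level $p$ with

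$$
\text{size}\lesssim2^{jd}m,\qquad\text{error}\lesssim2^{-j\alpha}m^{-2p}.\tag{S5}
$$

**Distribution of the budget.** Let $j_0$ be the largest integer with $2^{j_0d}\le N$. Discarding the scales $j>j_0$ costs $\mathcal O(N^{-\alpha/d})$. For $j\le j_0$ we use (S5) with $m=m_j$, chosen as follows. In each case $\sum_j2^{jd}m_j\lesssim N$.

- If $\alpha<2pd$, fix $\rho\in(\alpha/(2p),d)$ and take $m_j=\lceil2^{\rho(j_0-j)}\rceil$. The error at scale $j$ is
$$
\lesssim2^{-j_0\alpha}\,2^{-(2p\rho-\alpha)(j_0-j)},\tag{S6}
$$
so the total error is $\lesssim N^{-\alpha/d}$.
- If $\alpha>2pd$, fix $\rho\in(d,\alpha/(2p))$ and take $m_j=\lceil N2^{-\rho j}\rceil$. The total error is $\lesssim N^{-2p}\sum_j2^{-j(\alpha-2p\rho)}\lesssim N^{-2p}$.
- If $\alpha=2pd$, take $m_j=\lceil N2^{-jd}/(j_0+1)\rceil$. The total error is $\lesssim N^{-2p}(j_0+1)^{2p+1}$.

This proves all cases of (2.2) except the second.

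**The logarithmic gain.** Let $p\ge3$ and $\alpha<2pd$. We store each local pattern of coefficients only once, following the cache idea of Yarotsky [22, Theorem 2]. A similar gain is known for wide fully connected networks [16], and the principle goes back to circuit complexity [13].

Let $\vartheta=1/(4(\alpha+1))$, and let $j_1$ be the largest integer with $2^{j_1d}\le N\log N$. We treat the scales $j\le(1-\vartheta)j_0$ as before. By (S6), their total error is $\mathcal O(N^{-\alpha/d-c})$ for some $c>0$. Discarding the scales $j>j_1$ costs $\mathcal O((N\log N)^{-\alpha/d})$.

For each remaining scale, put $i=j_1-j$, $n=2^j$ and $m=\lceil2^{(\alpha+1)i}\rceil$. We will approximate $h_j$ with error $\lesssim2^{-j\alpha}/m\le2^{-j_1\alpha-i}$ by a formula of level three and size

$$
\lesssim N(i+1)2^{-id}+N^{1/2}\log N.\tag{S7}
$$

There are $\mathcal O(\log N)$ such scales. Summing over them gives size $\lesssim N$ and error $\lesssim(N\log N)^{-\alpha/d}$. Composition with identity maps raises the level to $p$.

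In (S3), fix $\mathbf l$ and a residue class of $\nu$ modulo $3$. After normalization, it suffices to approximate

$$
H=\sum_{\nu\in3\mathbb Z^d}c_\nu B(y-\nu),\qquad|c_\nu|\le1,
$$

within $\mathcal O(1/m)$, where $y$ is a translate of $nx$. Round the $c_\nu$ to multiples of $1/m$.

*Labels.* By the choice of $\vartheta$ and since $d\ge2$, we have $2m+1\le N^{1/4}$ for large $N$. Let $g\ge1$ be the largest integer with $(2m+1)^{g^d}\le N^{1/4}$. Then $g^d\asymp\log N/(i+1)$ and $g\le n$. Group the indices into cubic blocks of $g^d$ indices, according to the vector $(\lfloor\nu_a/(3g)\rfloor)_{a\in[d]}$. The number of relevant blocks is $\lesssim(n/g)^d\lesssim N(i+1)2^{-id}$.

There are at most $N^{1/4}$ possible arrays of rounded coefficients on a block. Number them from zero, and let $P(\nu)$ be the number of the array on the block of $\nu$. The integer

$$
\Lambda_\nu=g^dP(\nu)+\sum_{a=1}^dg^{a-1}\big((\nu_a/3)\bmod g\big)
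$$

is less than $g^dN^{1/4}$ and determines the rounded value of $c_\nu$.

There is a formula $\Lambda$ of level two that equals $\Lambda_\nu$ on each relevant box $\nu+[-1,1]^d$. For the first term, use one multiple of $\chi(\|y-y^*\|_\infty)$ per block. Here $y^*$ is the center of the block, and $\chi$ is piecewise linear, equal to $1$ up to $3(g-1)/2+1$ and to $0$ from $3(g-1)/2+2$ on. For the second term, use $d$ univariate functions with $\mathcal O(n)$ pieces.

*Periodic factors.* Each factor $u_a$ of $B$ depends on one coordinate, in which $\Omega$ is an interval $(t_0,1)$ with $t_0\in\{-1,0\}$. Let $U_a$ be the $3$-periodic function of that coordinate which equals $u_a$ on $[t_0,1]$, vanishes at $3/2$, and is linear on $[1,3/2]$ and on $[3/2,t_0+3]$. It has $\mathcal O(n)$ pieces on the relevant range. In each coordinate, the decreasing factor vanishes on $[1,3/2]$ and the increasing factors vanish on $[3/2,t_0+3]$. So outside the boxes $\nu+\Omega$, some $U_a$ is zero.

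*The table.* Let $\Phi$ be piecewise linear such that, for $t\in[0,1]$, the value $\Phi(2\Lambda_\nu+t)$ is the rounded $c_\nu$ times the interpolant of $t^k$ on $m$ equal cells. It needs $\lesssim mg^dN^{1/4}\lesssim N^{1/2}\log N$ pieces. Consider the formula of level three

$$
\frac{(2k)^k}{k!}\sum_{I\subseteq[k]}(-1)^{k-|I|}\,\Phi\Big(2\Lambda+\sum_{a\in I}U_a\Big).
$$

By (S4), it differs from $H$ by $\mathcal O(1/m)$ on each box $\nu+\Omega$. Elsewhere it vanishes by pairwise cancellation, whatever the value of $\Lambda$, and $H$ vanishes too. Since $n\le(N\log N)^{1/2}$, its size satisfies (S7). All coefficients used in this section are at most $N^C$. ∎

## S5. Proof of Lemma 2.6

**Reduction.** Absorbing $w_1y_0$ into $g_1$, we may assume $y_0=0$. A sufficiently small uniform perturbation of a piecewise linear function cannot have fewer pieces, because it fails to be affine near each original knot. So we may perturb the $w_t$ and add small constants to the $g_t$. In particular, we assume that all $w_t\ne0$. Put

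$$
W_t=w_1\cdots w_t,\qquad G_t=-\sum_{u=1}^tg_u/W_u,\qquad F_t=y_t/W_t+G_t .
$$

Then $F_0=G_0=0$, and

$$
F_t=\begin{cases}F_{t-1}\vee G_t,&W_t>0,\\F_{t-1}\wedge G_t,&W_t<0.\end{cases}
$$

We call $t$ a max-index or a min-index accordingly, and count $0$ as a max-index. By choosing the added constants generically, we ensure that $G_u-G_v$ has finitely many zeros whenever $u\ne v$.

Outside a finite set, $F_L(x)=G_{\iota(x)}(x)$ for a unique and locally constant index $\iota(x)$. Every knot of $y_L=W_L(F_L-G_L)$ is a knot of some $g_t$ or a point where $\iota$ changes. There are at most $PL$ points of the first kind, so it remains to count the changes of $\iota$.

**Alternations.** For a piecewise linear function $f$, let $\omega(f)$ be the largest length of a sequence $f'(x_1),\dots,f'(x_m)$, with $x_1<\dots<x_m$, that goes strictly up and down alternately. We need three facts.

(a) *If $g$ has at most $n$ pieces, then $\omega(f+g)\le\omega(f)+2n$.* Indeed, $\omega(f)-1$ is the number of runs of equal sign among the nonzero jumps of $f'$. Inserting, deleting or changing one jump adds at most two runs.

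(b) *Both $\omega(f\vee0)$ and $\omega(f\wedge0)$ are at most $\omega(f)+2$.* Take an alternating sequence for $f\vee0$, at points that are not knots or isolated zeros of $f$. Each component of $\{f<0\}$ contains at most one of these points. Discard those in components containing $0$ or $1$, which can only be the first and the last point. On every other component, $f'$ takes both signs. Move the point within its component to a place where $f'>0$ if it is a peak of the sequence, and where $f'<0$ if it is a valley. This gives an alternating sequence for $f$. The case $f\wedge0$ is symmetric.

(c) *If $f$ has finitely many zeros, it has at most $\omega(f)$ of them.* This holds because $f'$ changes sign between any two consecutive zeros.

**Blocks.** Bisect $[0:L]$ repeatedly, obtaining a binary tree of blocks of depth $\mathcal O(\log(2L))$. Consider a block $I=[a:b]$ with $k$ elements. Let $U_I$ be the maximum of the $G_t$ over the max-indices in $I$, and let $V_I$ be their minimum over the min-indices in $I$. Envelopes over empty sets are omitted. We claim that

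$$
U_I-G_a\ \text{ and }\ V_I-G_a\ \text{ have }\lesssim kP\log(2k)\text{ pieces}.\tag{S8}
$$

There is a partition of $[0,1]$ into at most $kP$ cells on which all the functions $G_t-G_a$, $t\in I$, are affine. On one cell, each index attains the maximum on at most one interval. If it does so, it also attains the maximum there for its own half of $I$. Let $e(I)$ count the changes of the maximizing index. For the two halves $I_1,I_2$ we obtain

$$
e(I)\le e(I_1)+e(I_2)+2kP .
$$

Hence $e(I)\lesssim kP\log(2k)$. The same argument applies to $V_I$, which proves (S8).

Fix $R>\max_{u,v}\|G_u-G_v\|_{L^\infty}$. Let $\Phi_I^\pm$ be the result of applying the operations with indices $a,\dots,b$ to the initial function $G_a\pm R$. Consider the difference between the current function and the current $G_t$. Each step adds to it a function with at most $P$ pieces and then takes the maximum or minimum with zero. By (a) and (b),

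$$
\omega(\Phi_I^\pm-G_b)\lesssim kP.\tag{S9}
$$

**Counting the changes.** Suppose that $\iota$ changes at $x_0$ between the indices $u<v$. There is a unique block $I$, say with $k$ elements, whose halves satisfy $u\in I_1$ and $v\in I_2$. On the side of $x_0$ where $\iota=u$, we have $F_t=G_u$ for all $t\ge u$.

Suppose that $u$ is a max-index. By monotonicity, the run defining $\Phi^-_{I_1}$ stays below the true run. At step $u$ it is at least $G_u$, so on this side of $x_0$ the two runs agree from then on. Thus $\Phi^-_{I_1}=G_u$ there. If $u$ is a min-index, the same holds for $\Phi^+_{I_1}$.

If $v$ is a max-index, then $U_{I_2}\le G_u$ on this side, while $U_{I_2}(x_0)\ge G_v(x_0)=G_u(x_0)$. By continuity, $U_{I_2}(x_0)=G_u(x_0)$. If $v$ is a min-index, the same equality holds for $V_{I_2}$.

Therefore $x_0$ is a zero of one of the four functions

$$
\Phi_{I_1}^\pm-U_{I_2},\qquad\Phi_{I_1}^\pm-V_{I_2}.
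$$

These have finitely many zeros, by genericity and the choice of $R$. By (S8), (S9), (a) and (c), they have $\lesssim kP\log(2k)$ zeros. Each level of the tree thus accounts for $\lesssim PL\log(2L)$ changes of $\iota$. Summing over the levels completes the proof. ∎

## S6. Proofs for Sections 3 and 4

We apply the covering bound of [20, Theorem 2.7] in dimension $D$ with one channel. For $M\ge1$ and $0<\epsilon\le1$, it gives

$$
\log\mathcal N\big(\epsilon,\mathcal{CNN}_p(s,L,M),\|\cdot\|_{L^\infty}\big)\lesssim L\log(2LM/\epsilon),\tag{S10}
$$

where $\mathcal N$ denotes the covering number.

*Proof of Theorem 3.1.* Let $\mathcal F=\mathcal{CNN}_p(s,L_n,M_n)$. Let $\mathcal N_n$ be the supremum, over samples of size $n$, of the covering number of $\pi_{B_n}\mathcal F$ at radius $1/(nB_n)$ in the empirical $L^1$ norm. Under our assumptions, the oracle inequality of [9, Appendix B, Lemma 18] states that

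$$
\mathbb E\|\pi_{B_n}\widehat f_n-h\|^2_{L^2(\mu)}\lesssim\frac{\log^2n\,\log(\mathcal N_n+1)}n+\inf_{f\in\mathcal F}\|f-h\|^2_{L^2(\mu)} .
$$

If $M_n\lesssim\mathrm{Poly}(n)$, then (S10) gives $\log\mathcal N_n\lesssim L_n\log n$.

If $M_n=\infty$, we use Haussler's bound [6]: a class with values in $[-B,B]$ and pseudo-dimension $V\ge1$ has $L^1$ entropy $\lesssim V\log(eB/\epsilon)$ at radius $\epsilon\le B$, for every probability measure. Truncation does not increase the pseudo-dimension, so Theorem 2.7 gives $\log\mathcal N_n\lesssim L_n\log^2n$.

In both cases, Theorem 2.2 bounds the risk by a constant times $L_n\log^an/n+L_n^{-2\alpha/d}$. The choice of $L_n$ balances the two terms. ∎

*Proof of Theorem 4.1.* We follow the scheme of [8, 20]. Put $u_n=n^{-\alpha/((q+2)\alpha+d)}$ and $f^*=\operatorname{sgn}(2\eta-1)$. For $|g|\le1$, let

$$
Z_g=\phi(Yg(X))-\phi(Yf^*(X))=Y(f^*-g)(X).
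$$

Then $|Z_g|\le2$ and $\mathbb EZ_g=\mathcal R_\phi(g)=\mathbb E[|g-f^*|\,|2\eta-1|]$.

By Theorem 2.2 there is a network $f$ of depth $L_n$, with $\kappa(\theta)\lesssim L_n^\gamma$, such that $\|f-(2\eta-1)\|_{L^\infty}\le Cu_n$. For large $n$, the function $g_0=\pi_1(f/(Cu_n))$ belongs to $\mathcal F_n$. It equals $f^*$ wherever $|2\eta-1|\ge2Cu_n$. Hence (4.1) gives $\mathcal R_\phi(g_0)\lesssim u_n^{q+1}$.

For every $t>0$, (4.1) also gives

$$
\mathbb EZ_g^2\le2\,\mathbb E|g-f^*|\le2\mathcal R_\phi(g)/t+4c_qt^q .
$$

Optimizing in $t$ yields the known variance bound $\mathbb EZ_g^2\lesssim\mathcal R_\phi(g)^{q/(q+1)}$ [18].

By (S10), there is a $1/n$-net $\mathcal G\subseteq\mathcal F_n$ in the uniform norm that contains $g_0$ and satisfies $\log(2|\mathcal G|)\lesssim L_n\log n\asymp nu_n^{q+2}$. For $t>0$ put $\xi=(\log(2|\mathcal G|)+t)/n$. We apply Bernstein's inequality [4], a union bound and Young's inequality. With probability at least $1-e^{-t}$, every $g\in\mathcal G$ satisfies

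$$
|\mathbb E_nZ_g-\mathbb EZ_g|\le C\Big(\sqrt{\xi\,\mathbb EZ_g^2}+\xi\Big)\le\tfrac12\mathcal R_\phi(g)+C'\big(\xi^{\frac{q+1}{q+2}}+\xi\big),
$$

where $\mathbb E_n$ is the sample mean.

Use this for $g_0$ and for a point of $\mathcal G$ nearest to $\widehat f_{\phi,n}$. Since $\widehat f_{\phi,n}$ minimizes $\mathbb E_nZ_g$ over $\mathcal F_n$, on the same event

$$
\mathcal R_\phi(\widehat f_{\phi,n})\lesssim\mathcal R_\phi(g_0)+n^{-1}+\xi^{\frac{q+1}{q+2}}+\xi .
$$

Integrating over $t$ gives $\mathbb E\,\mathcal R_\phi(\widehat f_{\phi,n})\lesssim u_n^{q+1}$. ∎

## References

[1] M. Anthony and P. L. Bartlett, *Neural Network Learning: Theoretical Foundations*, Cambridge University Press, 1999.

[2] J.-Y. Audibert and A. B. Tsybakov, *Fast learning rates for plug-in classifiers*, Ann. Statist., 35 (2007).

[3] P. L. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian, *Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks*, J. Mach. Learn. Res., 20 (2019).

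[4] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[5] B. Hanin and M. Sellke, *Approximating continuous functions by ReLU nets of minimal width*, arXiv:1710.11278.

[6] D. Haussler, *Decision theoretic generalizations of the PAC model for neural net and other learning applications*, Inform. and Comput., 100 (1992).

[7] G. Hwang and M. Kang, *Universal approximation property of fully convolutional neural networks with zero padding*, arXiv:2211.09983.

[8] Y. Kim, I. Ohn, and D. Kim, *Fast convergence rates of deep neural networks for classification*, Neural Networks, 138 (2021).

[9] M. Kohler and S. Langer, *On the rate of convergence of fully connected deep neural network regression estimates*, Ann. Statist., 49 (2021).

[10] T. Lin, Z. Shen, and Q. Li, *On the universal approximation property of deep fully convolutional neural networks*, arXiv:2211.14047.

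[11] Y. Liu, S. Jiao, and L.-H. Lim, *LU decomposition and Toeplitz decomposition of a neural network*, arXiv:2211.13935.

[12] J. Lu, Z. Shen, H. Yang, and S. Zhang, *Deep network approximation for smooth functions*, SIAM J. Math. Anal., 53 (2021).

[13] O. B. Lupanov, *A method of circuit synthesis*, Izv. VUZ Radiofiz., 1 (1958).

[14] E. Mammen and A. B. Tsybakov, *Smooth discrimination analysis*, Ann. Statist., 27 (1999).

[15] K. Oono and T. Suzuki, *Approximation and non-parametric estimation of ResNet-type convolutional neural networks*, ICML, 2019.

[16] Z. Shen, H. Yang, and S. Zhang, *Optimal approximation rate of ReLU networks in terms of width and depth*, J. Math. Pures Appl., 157 (2022).

[17] J. W. Siegel, *Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces*, J. Mach. Learn. Res., 24 (2023).

[18] I. Steinwart and C. Scovel, *Fast rates for support vector machines using Gaussian kernels*, Ann. Statist., 35 (2007).

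[19] C. J. Stone, *Optimal global rates of convergence for nonparametric regression*, Ann. Statist., 10 (1982).

[20] Y. Yang, H. Feng, and D.-X. Zhou, *On the rates of convergence for learning with convolutional neural networks*, arXiv:2403.16459.

[21] Y. Yang and D.-X. Zhou, *Optimal rates of approximation by shallow ReLU$^k$ neural networks and applications to nonparametric regression*, arXiv:2304.01561.

[22] D. Yarotsky, *Error bounds for approximations with deep ReLU networks*, Neural Networks, 94 (2017).

[23] D. Yarotsky, *Optimal approximation of continuous functions by very deep ReLU networks*, COLT, 2018.

[24] D.-X. Zhou, *Universality of deep convolutional neural networks*, Appl. Comput. Harmon. Anal., 48 (2020).
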